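# A Short Proof that Mastermind Satisfiability is NP-Complete for Two or More Colors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the theorem of Stuckman and Zhang [6] that the Mastermind Satisfiability Problem (MSP) is NP-complete. The problem asks whether some hidden code agrees with a given list of scored guesses. One construction handles every fixed number $\kappa\ge 2$ of colors, and hence also the case where $\kappa$ is part of the input. The guesses are the rows of the incidence matrix of an exact cover instance, together with one constant guess.

The result is known, and the contribution is the simpler argument. The reduction in [6] starts from Vertex Cover and uses four kinds of guesses, padding, and a color for every vertex and edge. Goodrich [4] treats the game with black pegs only. He starts from 3-Dimensional Matching and uses a color and a three-guess gadget for every triple. Viglietta [8] covers every fixed $\kappa\ge2$, as well as the counting problem. He starts from 3-SAT and uses three auxiliary variables per clause, two positions per variable, four kinds of guesses, and a separate step for adding colors. The earliest proof, for two colors, is de Bondt's reduction from 1-in-3-SAT [2]. I know that report only at second hand (see, e.g., [7]) and have not compared its details with the proof below.

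Two ideas are borrowed. Using a constant guess to fix the number of selected positions, and indicator vectors to test them, follows [8], the closest of the proofs I have read. Encoding a system of triples by its incidence matrix and a weight bound follows the hardness proof for decoding linear codes by Berlekamp, McEliece and van Tilborg [1]. Together they make gadgets unnecessary. An exact cover of $3q$ elements by triples has the known size $q$, so positions need not be paired to fix the weight. Conversely, any cover by $q$ triples is exact, so we only have to detect an uncovered element, and this works with any number of colors $\kappa\ge2$.

## 2 The Game and Its Score

We keep the notation of [6]. Write $N_m=\{1,\dots,m\}$, and $\#A$ for the size of a set $A$. In the game with $\kappa$ colors and $\ell$ positions, guesses and hidden codes are tuples in $N_\kappa^\ell$.

**Definition 2.1** *The score of $x,y\in N_\kappa^\ell$ is $\rho(x,y)=(b,\,w-b)$, where*

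$$b=\#\{i\mid x_i=y_i\},\qquad w=\sum_{j\in N_\kappa}\min\bigl(\#\{i\mid x_i=j\},\ \#\{i\mid y_i=j\}\bigr).$$

*Its two entries are the numbers of black pegs and of white pegs.*

For $A\subseteq N_\ell$, let $\chi_A$ be the tuple with color $2$ at the positions in $A$ and color $1$ elsewhere.

**Proposition 2.1** *Let $A,S\subseteq N_\ell$, $p=\#(A\setminus S)$ and $r=\#(S\setminus A)$. Then*

$$\rho(\chi_A,\chi_S)=\bigl(\ell-p-r,\ 2\min(p,r)\bigr).$$

**Proof.** The tuples differ in $p+r$ positions, which gives $b$. Deleting a position where they agree lowers both $b$ and $w$ by one. After all such deletions, the color counts of the two tuples are $(r,p)$ and $(p,r)$, so $w-b=2\min(p,r)$. □

### 2.1 The Satisfiability Problem

MSP is the following decision problem.

**Input**: A set $G\subseteq N_\kappa^\ell$ of guesses, with a pair of integers $(b_g,w_g)$ attached to each $g\in G$.

**Output**: YES exactly when some $s\in N_\kappa^\ell$, called a *solution*, has $\rho(g,s)=(b_g,w_g)$ for all $g\in G$.

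The only outside result we use is the NP-completeness of Exact Cover by 3-Sets (X3C) [3, problem SP2], which contains Karp's 3-Dimensional Matching [5] as a special case. Given a set $U$ of $3q$ elements and three-element subsets $T_1,\dots,T_\ell$ of $U$, X3C asks whether there is an *exact cover*: a set $S\subseteq N_\ell$ such that every element of $U$ lies in $T_i$ for exactly one $i\in S$. We may assume that $q\ge1$ and that every element lies in some triple, since the other instances are trivial to decide.

**Theorem 2.1** *MSP is NP-complete for every fixed $\kappa\ge2$, and also when $\kappa$ is part of the input.*

**Proof.** MSP is in NP, since the scores of a proposed solution can be computed in polynomial time.

For hardness, fix any $\kappa\ge2$ and take an instance of X3C. We use $\ell$ positions, one for each triple. For $u\in U$, put $A_u=\{i\mid u\in T_i\}$ and $d_u=\#A_u$. The guesses, which can be written down in polynomial time, are:

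1. $\chi_\emptyset=(1,\dots,1)$, with score $(\ell-q,\ 0)$;
2. $\chi_{A_u}$ for each $u\in U$, with score $\bigl(\ell-q-d_u+2,\ \ 2\min(d_u-1,\,q-1)\bigr)$.

We claim that an exact cover exists if and only if these guesses have a solution.

(*If*). Let $s\in N_\kappa^\ell$ be a solution and put $S=\{i\mid s_i\ne1\}$. By (1), $\#S=q$. If some $A_u$ were disjoint from $S$, then $\chi_{A_u}$ would differ from $s$ at all $q+d_u$ positions of $S\cup A_u$. It would earn at most $\ell-q-d_u$ black pegs, contrary to (2). So the $q$ triples indexed by $S$ cover all $3q$ elements, and therefore cover each exactly once.

(*Only If*). Let $S$ be an exact cover, so that $\#S=q$ and $\#(S\cap A_u)=1$ for every $u$. Then $\chi_S$ is a solution: apply Proposition 2.1 with $(p,r)=(0,q)$ for (1), and with $(p,r)=(d_u-1,\,q-1)$ for (2). □

*Remark 1.* Equal guesses in the list receive equal scores, so the list defines a set $G$ as required. A negative entry in a score can arise only from an instance with no exact cover. If negative entries are not allowed in the input, output instead the unsatisfiable instance with one position and the single guess $(1)$, scored $(0,1)$.

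*Remark 2.* The "If" part reads only the black pegs. Dropping the white pegs therefore gives a proof that the black-peg version [4, 8] is NP-complete for every fixed $\kappa\ge2$.

## 3 Unique Solutions

Stuckman and Zhang also consider whether a solution is unique, and Viglietta [8] proved that deciding whether a second solution exists, given a first, is NP-complete. Theorem 2.1 does not need the following fact, but it shows that our reduction, like his, preserves the number of solutions.

**Proposition 3.1** *For every $\kappa\ge2$, the solutions of (1) and (2) are precisely the tuples $\chi_S$ for which $S$ is an exact cover. In particular, there is exactly one solution if and only if there is exactly one exact cover.*

**Proof.** We have seen that each such $\chi_S$ is a solution, and that each solution $s$ gives an exact cover $S=\{i\mid s_i\neq1\}$. It remains to exclude $s_i>2$ for $i\in S$. In that case choose $u\in T_i$, so that $S\cap A_u=\{i\}$. Then $\chi_{A_u}$ differs from $s$ at all $q+d_u-1$ positions of $S\cup A_u$, whereas (2) prescribes $q+d_u-2$ differences. Hence $s=\chi_S$. □

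## References

[1] E. R. Berlekamp, R. J. McEliece and H. C. A. van Tilborg. On the inherent intractability of certain coding problems. *IEEE Transactions on Information Theory* 24 (1978), 384–386.

[2] M. de Bondt. NP-completeness of Master Mind and Minesweeper. Technical report, Radboud University Nijmegen, 2004.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[4] M. T. Goodrich. On the algorithmic complexity of the Mastermind game with black-peg results. *Information Processing Letters* 109 (2009), 675–678. arXiv:0904.4911.

[5] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

[6] J. Stuckman and G.-Q. Zhang. Mastermind is NP-complete. *INFOCOMP Journal of Computer Science* 5 (2006), 25–28. arXiv:cs/0512049.

[7] B. Subercaseaux. Price of locality in permutation Mastermind: Are TikTok influencers chaotic enough? In *Fun with Algorithms (FUN 2026)*, LIPIcs, Article 35. arXiv:2601.19161.

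[8] G. Viglietta. Hardness of Mastermind. In *Fun with Algorithms (FUN 2012)*, Springer. arXiv:1111.6922.
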